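# Feasibility of Mean-Variance Bankruptcy Control at All Horizons Is Undecidable under Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the multi-period mean-variance model with Markov regime switching in which bankruptcy is controlled by a Chebyshev constraint at every date. For each positive rational tolerance we construct a fixed market in which it is undecidable, given the initial distribution of the regime, whether the constraints can be met for every horizon. The market has a bank account, one stock with a risk premium in some regimes, and an irreducible, periodic, time-homogeneous chain. In this market, feasibility for a horizon written in binary is EXPTIME-hard, and no finite system of algebraic Riccati equations or matrix inequalities characterizes feasibility for all horizons. The results also hold for the convex form of the problem. Conversely, for rational time-homogeneous data with an irreducible chain and a risk premium in some regime, the least sustainable tolerance can be computed to any accuracy whenever it is finite.

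## 1. INTRODUCTION

The multi-period mean-variance (MV) problem was solved in (Li and Ng [2000]). To protect the investor before the final date, (Zhu et al. [2004]) bounded the probability of bankruptcy at intermediate dates by Chebyshev's inequality and attached Lagrange multipliers to the resulting constraints. A mean-field treatment of their Lagrangian is given in (Cui et al. [2014]). Markets modulated by a Markov chain were studied in (Çakmak and Özekici [2006]).

These two directions meet in (Costa and Araujo [2008]), where an unconstrained generalized MV problem with regime switching is solved by Riccati-type recursions. The main application there is the bankruptcy control problem $PBC$. Its multipliers are left to a numerical search, with the observation that exact solutions are available in some cases, such as a single terminal constraint. One may hope to extend the exact theory to intermediate constraints, at least in a stationary market. The first task would be to decide when the constraints can be sustained for every horizon. Without regime switching, one inequality answers this question (Remark 2).

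We show that with regime switching no algorithm answers it. This holds in one fixed two-asset market, with bankruptcy level zero and any prescribed rational tolerance, even when the problem is put in convex form. We also show that the approximate question is decidable for a class of markets that contains our example. To our knowledge, neither result was previously known for this model.

The closest earlier lower bounds concern other models. MV optimization in finite-horizon Markov decision processes is NP-hard (Mannor and Tsitsiklis [2011]). Distributional safety and several risk thresholds in such processes are at least as hard as the Skolem or Positivity problem for linear recurrences, see (Akshay et al. [2023]) and (Piribauer and Baier [2024]). Reachability in linear systems is undecidable for nonconvex control sets and Positivity-hard for convex polytopes (Fijalkow et al. [2019]). Stability of linear model predictive control is undecidable (Löfberg [2026]). These constructions do not apply directly to $PBC$, where the state is scalar, the portfolio is unrestricted, and each date carries the same single quadratic inequality.

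We borrow three ideas. The coding of a tape by Cantor numbers in a piecewise linear recursion follows (Siegelmann and Sontag [1995]). Representing a signed number as a difference between two states is standard, see (Piribauer and Baier [2024]). Strict convexity was used to exclude spurious machine runs, for a different problem, in (Monniaux [2019]). Our main step is to combine a recursion that obeys an exact quadratic identity with a market in which this identity exhausts the permitted variance. An investor who respects the constraints is then forced to carry out the computation.

Section 2 describes the model. Section 3 builds the recursion and the market. The main results are proved in Section 4, and Section 5 discusses their scope.

## 2. NOTATION AND THE MARKET MODEL

A prime denotes transposition, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. The product $x\circ y$ and the positive part $x^+$ are taken entrywise.

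We use the time-homogeneous case of the model in (Costa and Araujo [2008]). The regime $\theta(t)$ is a Markov chain on $\{1,\dots,m\}$ with transition matrix $P$ and distribution $\pi(t)$. The noise vectors $W(t)$ have zero mean and identity covariance, and are independent of each other and of the chain. The wealth satisfies

$$V(t+1)=A_{\theta(t)}V(t)+B_{\theta(t)}'u(t),\qquad V(0)=1.$$

In regime $i$, the gross return $A_i$ of the reference asset and the vector $B_i$ of excess returns are fixed affine functions of $W(t)$. The second moment matrix of the gross returns is positive definite. A strategy is admissible if $u(t)$ is square integrable and measurable with respect to $\mathcal F_t=\sigma(\theta(0),\dots,\theta(t),W(0),\dots,W(t-1))$. Set

$$\bar B_i=E(B_i),\quad \phi_i=E(B_iB_i'),\quad \varphi_i=E(A_iB_i),\quad \beta_i=\bar B_i'\phi_i^{-1}\bar B_i,$$
$$Q_i=E(A_i^2)-\varphi_i'\phi_i^{-1}\varphi_i>0,\qquad R_i=E(A_i)-\bar B_i'\phi_i^{-1}\varphi_i,$$

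and write $Q=diag(Q_i)$, $R=diag(R_i)$.

### 2.1 The Bankruptcy Control Problem

With bankruptcy level zero and a constant tolerance $\varrho>0$, the problem is

$$PBC_T(\varrho):\quad \max_u\sum_{t=1}^T\alpha(t)E(V(t))$$
$$\text{s.t.: }\ Var(V(t))\le\varrho\,[E(V(t))]^2,\qquad t=1,\dots,T. \tag{1}$$

We only study feasibility, so the weights $\alpha(t)$ play no role.

Adding the conditions $E(V(t))\ge0$ gives the problem $PBC_T^+(\varrho)$. Its constraints read $\sqrt{Var(V(t))}\le\sqrt\varrho\,E(V(t))$. They are convex in $u$, and they bound the probability of $V(t)\le0$ by $\varrho$.

Fix rational numbers $r,\mu,\sigma>0$ and $\kappa>1$. We call a market *elementary* if it has just two assets:

- a bank account, whose gross rate in each regime is $r/\kappa$, $r$ or $r\kappa$;
- a stock with excess return $\mu_i+\sigma W(t)$, where $W(t)$ is scalar and $\mu_i\in\{0,\mu\}$.

### 2.2 Reduction to Affine Strategies

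A strategy is *affine* if, for some deterministic targets $\gamma_i(t)$,

$$u(t)=\phi_{\theta(t)}^{-1}\big(\gamma_{\theta(t)}(t)\bar B_{\theta(t)}-\varphi_{\theta(t)}V(t)\big). \tag{2}$$

Put $\chi_i(t)=\sqrt{\pi_i(t)\beta_i}$. For a sequence $z(t)\in\mathbb R^m$, consider

$$\begin{aligned} q(t+1)&=P'\big(Rq(t)+\chi(t)\circ z(t)\big),\\ g(t+1)&=P'\big(Qg(t)+z(t)\circ z(t)\big),\end{aligned}\qquad q(0)=g(0)=\pi(0). \tag{3}$$

The next result is a variant of Proposition 3 and equations (16), (17) in (Costa and Araujo [2008]).

*Proposition 1.* (a) Under (2), the moments $q_i(t)=E(V(t)1_{\{\theta(t)=i\}})$ and $g_i(t)=E(V(t)^21_{\{\theta(t)=i\}})$ satisfy (3) with $z(t)=\chi(t)\circ\gamma(t)$.

(b) For each admissible strategy there is an affine strategy with the same $E(V(t))$ and no larger $E(V(t)^2)$ at every date.

(c) $R_i^2\le(1-\beta_i)Q_i$.

**Proof.** The variable $A_i^*=A_i-B_i'\phi_i^{-1}\varphi_i$ has mean $R_i$ and second moment $Q_i$, and $E(A_i^*B_i)=0$. Bessel's inequality for the constant $1$ gives $R_i^2/Q_i+\beta_i\le1$, which is (c).

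On $\{\theta(t)=i\}$ put $\tilde u=u(t)+\phi_i^{-1}\varphi_iV(t)$. Given $\mathcal F_t$ and $\theta(t+1)$, the first two moments of $V(t+1)=A_i^*V(t)+B_i'\tilde u$ are

$$R_iV(t)+\bar B_i'\tilde u\qquad\text{and}\qquad Q_iV(t)^2+\tilde u'\phi_i\tilde u.$$

Taking $\tilde u=\gamma_i(t)\phi_i^{-1}\bar B_i$ proves (a).

For a general strategy, choose $\gamma_i(t)$ with $E(\bar B_i'\tilde u1_{\{\theta(t)=i\}})=\pi_i(t)\beta_i\gamma_i(t)$. This is possible because the left side vanishes when $\pi_i(t)\beta_i=0$. By Cauchy–Schwarz, $E(\tilde u'\phi_i\tilde u1_{\{\theta(t)=i\}})\ge\pi_i(t)\beta_i\gamma_i(t)^2$. Induction on $t$ proves (b). ■

Given an arbitrary sequence $z$ in (3), take $\gamma_i=z_i/\chi_i$ when $\chi_i>0$ and $\gamma_i=0$ otherwise. The resulting strategy has the same $q$ and no larger $g$. Hence feasibility can be studied through (3), and $q_i(t)^2\le\pi_i(t)g_i(t)$ for every $z$.

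## 3. AN AUXILIARY RECURSION AND ITS MARKET

In this section we encode a Turing machine in a recursion, build a market from the recursion, and compute the moments of the wealth.

### 3.1 The Recursion

Fix a deterministic Turing machine with a two-way infinite tape over $\{0,1\}$, which writes and moves at every step. An input word $\mathsf x=\mathsf x_1\mathsf x_2\cdots$ is written from the head to the right, and all other cells contain $0$. Put $s(\mathsf x)=\sum_j2\mathsf x_j3^{-j}$. Let $H=H(\mathsf x)\in\{1,2,\dots,\infty\}$ be the halting time.

*Proposition 2.* There are an integer $N$, a matrix $M\in\mathbb Q^{N\times N}$, a vector $a\in\mathbb Q^N$ with $e'a=0$, and a rational affine map $\xi_0:[0,1]\to[0,2]^N$ with the following property. For each input $\mathsf x$, the sequence

$$\xi_0=\xi_0(s(\mathsf x)),\qquad \xi_k=(M\xi_{k-1})^+$$

stays in $[0,2]^N$ for $k\le3H$, and

$$\|\xi_k\|^2-\sum_ia_i\xi_{k-1,i}^2=\begin{cases}0,&1\le k<3H,\\1,&k=3H<\infty.\end{cases} \tag{4}$$

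**Proof.** Code the cells to the left of the head, nearest first, by a number $s_1$, using the same formula as for $s(\mathsf x)$. Code the scanned cell and those to its right by $s_2$. The first symbol coded by $s_j$ is

$$o_j=(3s_j-1)^+-(3s_j-2)^+. \tag{5}$$

Put $U=U(s_1,s_2)=(1,s_1,1-s_1,s_2,1-s_2)\in[0,1]^5$. The coordinates of $\xi$ form three layers. At index $k$ only layer $k\bmod3$ is nonzero, and it describes the configuration after $\lfloor k/3\rfloor$ steps, as follows.

- Layer 0 has a block of five coordinates for each machine state. The block of the current state is $U$, and the others vanish.
- Layer 1 has the same blocks, together with the eight numbers $(\pm(3s_j-l))^+$, $j,l\in\{1,2\}$.
- Layer 2 has a block for each triple (state, $o_1$, $o_2$). The block of the current triple is $U$, and the others vanish.

All entries lie in $[0,2]$. The vector $\xi_0(s)$ has $U(0,s)$ in the layer 0 block of the initial state.

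We check that each layer is the positive part of a linear function of the preceding one. For layer 1 this holds because $1,s_1,s_2$ are sums of coordinates of layer 0.

For layer 2, let $\iota$ be the number of entries in which a given triple differs from the current triple. By (5), $\iota$ is a linear function of layer 1. The block of the given triple is $(U-\iota e)^+$.

For layer 0, the current triple determines the next state, the written symbol $o$ and the move. The new pair $(s_1,s_2)$ is

$$\Big(\frac{s_1+2o}3,\ 3s_2-2o_2\Big)\quad\text{or}\quad\Big(3s_1-2o_1,\ \frac{s_2+2o_1}3+\frac{2(o-o_2)}9\Big)$$

for a move to the right or to the left, respectively. Thus the new block is a linear image of the old one, and we add these linear maps over all triples with a non-halting state. Since all the maps are linear, zero layers produce zero layers. This defines $M$.

In each of the three transitions, the squared norm of the new layer is a polynomial of degree at most two in $s_1$ plus one in $s_2$. Its coefficients depend only on which old block is active. For layer 1 this uses $(y^+)^2+((-y)^+)^2=y^2$. Since $2s_j=1+s_j^2-(1-s_j)^2$, any such function is a linear combination of the squared entries of $U$. We can therefore choose $a$ block by block, with zeros on the eight extra coordinates, so that the left side of (4) vanishes.

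Now subtract $1$ from the coefficient of the first entry of each layer 2 block whose next state is the halting state. This gives (4). Finally, append a coordinate that is always zero, and choose its coefficient so that $e'a=0$. ■

### 3.2 The Market

Dividing all gross returns by $r$ rescales $V(t)$ by $r^{-t}$ and does not affect (1), so we take $r=1$. Let $\varrho>0$ be rational, and put

$$\beta=\frac{\mu^2}{\mu^2+\sigma^2},\qquad\lambda=\frac\beta2,\qquad\omega=1-\lambda.$$

We use two small rational numbers $0<\eta\le\varepsilon\le1/2$. Finitely many smallness conditions will be imposed, first on $\varepsilon$ and then on $\eta$. None depends on the input or on time. Define

$$d_k=\eta\varepsilon^k\xi_k,\qquad D_k=\|d_k\|^2-\varepsilon^2\sum_ia_id_{k-1,i}^2,$$
$$p_i=\frac1N\Big(1-\frac{\varepsilon^2a_i}\omega\Big),\qquad c_k=\omega^{k-1}\frac{\lambda\varepsilon^2}N\sum_ia_id_{0,i}^2.$$

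For $1\le k\le3H$ we have $d_k=(\varepsilon Md_{k-1})^+$ and $0\le d_{k,i}\le2\eta$. By (4), $D_k=0$ for $k<3H$, while $D_{3H}>0$ if $H<\infty$. Since $D_1=0$, we have $0\le c_k\le2\eta^2$. For small $\varepsilon$, the $p_i$ form a positive probability vector.

Time is divided into cycles $k=1,2,\dots$, driven by three mutually independent families of random variables.

- The coins $C_k\in\{0,1\}$ are independent and fair.
- The labels $(I_k,S_k)\in\{1,\dots,N\}\times\{\pm1\}$, $k\ge0$, are independent. The value $(i,\pm1)$ has probability $p_i/2$ for $k\ge1$, and $p_i(1\pm\lambda d_{0,i})/2$ for $k=0$.
- The Markov chain $X_k\in\{\pm1\}$ keeps its value with probability $(1+\omega)/2$, and $E(X_1)=c_1/\varepsilon$. Hence $\varepsilon E(X_k)=c_k$.

For small $\eta$, the initial laws are well defined for all $s\in[0,1]$. The sequence

$$\Xi_k=(C_k,X_k,I_k,S_k,I_{k-1},S_{k-1})$$

is an irreducible homogeneous Markov chain. Define the following functions of $\Xi_k$:

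$$w_k=\frac{1+\varepsilon X_k}{Np_{I_k}},\qquad F_{k,0}=0,\qquad F_{k,N+1}=\varepsilon w_k(1-2C_k),$$
$$F_{k,i}=\varepsilon(1+\varepsilon X_k)\left[\frac{S_k1_{\{I_k=i\}}}{p_i}-2\varepsilon(1-C_k)\frac{S_{k-1}M_{i,I_{k-1}}}{p_{I_{k-1}}}\right],\quad1\le i\le N.$$

Both $w_k-1$ and $F_{k,j}$ are $O(\varepsilon)$. We require them to be at most $1/2$ in absolute value.

Choose an integer $\nu\ge1$ such that $b=\kappa^\nu$ satisfies $(b-1)^2>\varrho b$. Let $\zeta^0$ take the values $b,\,1/b,\,1$ with the positive probabilities

$$\frac{\varrho b}{(b-1)^2(b+1)},\qquad\frac{\varrho b^2}{(b-1)^2(b+1)},\qquad1-\frac{\varrho b}{(b-1)^2}.$$

It has mean $1$ and second moment $1+\varrho$. The probabilities of a law on these three points are rational affine functions of its first two moments. So, for small $\varepsilon$, there are shocks $\zeta_{k,j}\in\{b,1/b,1\}$ with positive rational conditional probabilities such that

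$$E(\zeta_{k,j}\mid\Xi_k)=w_k+F_{k,j},\qquad E(\zeta_{k,j}^2\mid\Xi_k)=(1+\varrho)w_k. \tag{6}$$

A cycle has $\Lambda=1+2\nu(N+2)$ periods. In its first period the gross bank rate is $1$ and the stock premium is $\mu C_k$. Then come $N+2$ *tests*, numbered $j=0,\dots,N+1$, during which the premium is zero. At the start of test $j$, the shock $\zeta_{k,j}$ is drawn afresh given $\Xi_k$. The gross bank rate is $\zeta_{k,j}^{1/\nu}$ for $\nu$ periods, and then $\zeta_{k,j}^{-1/\nu}$ for $\nu$ periods.

The regime records the position in the cycle, the value of $\Xi_k$ and, during a test, the current shock. This defines an elementary market with a rational irreducible matrix $P$ that does not depend on the input. The input enters only through the law of $\Xi_1$. Thus $\pi(0)=\pi^{s(\mathsf x)}$, where $s\mapsto\pi^s$ is a polynomial map with rational coefficients.

### 3.3 Moments of the Wealth

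An affine strategy holds no stock when the premium is zero. Let $Y_k$ be its wealth after the first period of cycle $k$, and put $Y_0=1$ and $Z_k=Y_k-1$. At the midpoint of test $j$ the wealth is $\zeta_{k,j}Y_k$, and at the end of the test it is again $Y_k$.

Write the target in cycle $k$ as $1+f_k$. Only its values on $\{C_k=1\}$ matter, so we regard $f_k$ as a function of $(X_k,I_k,S_k,I_{k-1},S_{k-1})$. By (2),

$$Z_k=(1-K_k)Z_{k-1}+K_kf_k,\qquad K_k=\frac{C_k\,\mu(\mu+\sigma W)}{\mu^2+\sigma^2},$$

where $W$ is the noise of that period. Both $K_k$ and $K_k^2$ have conditional mean $\beta C_k$. Hence, for every function $h$ of $(X_k,I_k,S_k,I_{k-1},S_{k-1})$,

$$E(hZ_k^l)=\omega E(hZ_{k-1}^l)+\lambda E(hf_k^l),\qquad l=1,2, \tag{7}$$
$$E\big(2(1-C_k)hY_k\big)=E(hY_{k-1}),\qquad E\big((1-2C_k)hY_k\big)=-\lambda E\big(h(f_k-Z_{k-1})\big). \tag{8}$$

For a fixed cycle $k$, put

$$\bar Y=E(w_kY_k),\qquad\Delta=\bar Y^2-E(w_kY_k^2),\qquad\Phi_j=E(F_{k,j}Y_k).$$

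The shock is conditionally independent of $Y_k$ given $\Xi_k$. By (6), constraint (1) at the midpoint of test $j$ is therefore equivalent to

$$\Delta+\Phi_j(2\bar Y+\Phi_j)\ge0. \tag{9}$$

The *reference strategy* is given by $f_k^*=S_kd_{k,I_k}$. By (7), it has $E(Z_k)=0$ and $E(Z_k^2)\le4\eta^2$ for $k\le3H$.

*Proposition 3.* Let $1\le k\le3H$. Suppose that $f_j=f_j^*$ for $j<k$ and $f_k=f_k^*+\delta$. Put

$$\delta_0=\lambda E(w_k\delta),\qquad\delta_i=\lambda NE(w_kS_k1_{\{I_k=i\}}\delta),\qquad J=\lambda E(w_k\delta^2).$$

Then $\bar Y=1+c_k+\delta_0$, and

$$\Delta=-\frac{\lambda(1+c_k)}ND_k+2c_k\delta_0-\frac2N\sum_{i=1}^Nd_{k,i}\delta_i+\delta_0^2-J, \tag{10}$$
$$\Phi_{N+1}=-\varepsilon\delta_0,\qquad\Phi_i=\varepsilon\delta_i+\varepsilon\lambda(1+c_k)(d_k-\varepsilon Md_{k-1})_i,\quad1\le i\le N. \tag{11}$$

**Proof.** The earlier targets do not involve the chain $X$. Hence $(Z_{k-1},I_{k-1},S_{k-1})$, $X_k$ and $(I_k,S_k)$ are independent. It follows that $E(w_k)=1+c_k$ and $E(w_kZ_{k-1})=E(w_kf_k^*)=0$. So (7) gives $E(w_kZ_k)=\delta_0$, which proves the formula for $\bar Y$. The second identity in (8) gives $\Phi_{N+1}$.

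We claim that

$$\omega E(Z_{k-1}^2)+\frac\lambda N\|d_k\|^2=c_k+\frac\lambda ND_k. \tag{12}$$

For $k=1$ this is the definition of $c_1$. Suppose it holds at an index $j<k$, where $D_j=0$. By (7) and the definition of $p_i$,

$$E(Z_j^2)=\omega E(Z_{j-1}^2)+\lambda\sum_ip_id_{j,i}^2=c_j-\frac{\lambda\varepsilon^2}{N\omega}\sum_ia_id_{j,i}^2.$$

Multiplying by $\omega$ and adding $\lambda\|d_{j+1}\|^2/N$ gives (12) at $j+1$.

Expanding $(f_k^*+\delta)^2$ in (7) and using (12), we obtain

$$E(w_kZ_k^2)=(1+c_k)\Big(c_k+\frac\lambda ND_k\Big)+\frac2N\sum_id_{k,i}\delta_i+J.$$

Since $E(w_kY_k^2)=1+c_k+2\delta_0+E(w_kZ_k^2)$, this proves (10).

Finally,

$$E\big((1+\varepsilon X_k)S_k1_{\{I_k=i\}}Y_k\big)=p_i\big(\lambda(1+c_k)d_{k,i}+\delta_i\big),$$
$$E\big(S_{k-1}1_{\{I_{k-1}=j\}}Y_{k-1}\big)=\lambda p_jd_{k-1,j}.$$

Both follow from (7), except the second for $k=1$, which follows from the law of $(I_0,S_0)$. Together with the first identity in (8), they give $\Phi_i$. ■

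## 4. FEASIBILITY OF THE BANKRUPTCY CONTROL PROBLEM

Sub-section 4.1 contains the lower bounds. Sub-section 4.2 shows that a margin in the tolerance restores decidability.

### 4.1 Exact feasibility

*Theorem 1.* Fix a rational $\varrho>0$ and a Turing machine. If $\varepsilon$ and then $\eta$ are small enough, the market of Sub-section 3.2 has the following properties for every input $\mathsf x$, with $\pi(0)=\pi^{s(\mathsf x)}$.

(a) If $T\le(3H-1)\Lambda$, the reference strategy is feasible for $PBC_T^+(\varrho)$.

(b) If $H<\infty$ and $T\ge3H\Lambda$, no admissible strategy is feasible for $PBC_T(\varrho)$.

**Proof.** (a) Consider a cycle $k<3H$. Proposition 3 with $\delta=0$ gives $\Delta=0$, $\bar Y>0$ and $\Phi_j\ge0$ for all $j$. So (9) holds at all midpoints, and the mean wealth $\bar Y+\Phi_j$ is positive there.

At any other date of the cycle, the wealth is $\zeta_{k,j}^yY_k$ for some $y\in\{0,1/\nu,\dots,(\nu-1)/\nu\}$. Its first two moments differ from those of $(\zeta^0)^y$ by $O(\varepsilon)$, uniformly in $k$ and $\mathsf x$. The function $\Psi(y)=\log E((\zeta^0)^y)$ is strictly convex, so $\Psi(2y)-2\Psi(y)$ is strictly increasing on $[0,1]$. Therefore

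$$\frac{E((\zeta^0)^{2y})}{[E((\zeta^0)^y)]^2}<1+\varrho\qquad\text{for }0\le y<1.$$

For small $\varepsilon$, constraint (1) thus holds at these dates too, with positive mean.

(b) Suppose that a feasible strategy exists. By Proposition 1 we may take it affine. We show by induction on $k\le3H$ that $f_k=f_k^*$ almost surely and $D_k=0$. This will contradict $D_{3H}>0$.

Assume the claim for earlier cycles, and use the notation of Proposition 3. By Cauchy–Schwarz,

$$\delta_0^2\le\lambda(1+c_k)J\le\tfrac34J,\qquad\Big|\frac1N\sum_id_{k,i}\delta_i\Big|=|\lambda E(w_kf_k^*\delta)|\le2\eta\sqrt J.$$

So (10) gives

$$\Delta+\frac J4+\frac{\lambda(1+c_k)}ND_k\le2c_k\delta_0-\frac2N\sum_id_{k,i}\delta_i. \tag{13}$$

Test $0$ says that $\Delta\ge0$. Since $D_k\ge0$, (13) yields $J/4\le(2c_k+4\eta)\sqrt J$, so $J=O(\eta^2)$. Using (7) and $w_k\ge1/2$, we get $E(Z_k^2)=O(\eta^2)$. Hence $\bar Y=1+O(\eta)$ and $|\Phi_j|\le\frac12+O(\eta)$, with absolute constants.

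For small $\eta$ we thus have $2\bar Y+\Phi_j\ge1$. Then (9) implies $\Phi_j\ge-\Delta$ for every $j$. If $d_{k,i}>0$, then $(d_k-\varepsilon Md_{k-1})_i=0$. So (11) gives

$$\delta_0\le\Delta/\varepsilon,\qquad\text{and}\qquad\delta_i\ge-\Delta/\varepsilon\ \text{ whenever }d_{k,i}>0.$$

The right side of (13) is therefore at most $(4\eta^2+4\eta)\Delta/\varepsilon$, which is at most $\Delta/2$ for small $\eta$. We conclude that

$$\frac\Delta2+\frac J4+\frac{\lambda(1+c_k)}ND_k\le0.$$

All three terms are nonnegative. Hence $D_k=0$ and $J=0$, so $\delta=0$ almost surely. ■

Call an initial distribution *sustainable* if the problem is feasible for every $T$.

*Theorem 2.* For all rational $\varrho,r,\mu,\sigma>0$ and $\kappa>1$, there is a fixed elementary market with a rational irreducible transition matrix for which the following hold, both for $PBC$ and for $PBC^+$.

(a) No algorithm decides whether a given rational $\pi(0)$ is sustainable.

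(b) No computable function of $\pi(0)$ bounds the first infeasible horizon for all unsustainable rational $\pi(0)$.

(c) Deciding feasibility, given a rational $\pi(0)$ and $T$ in binary, is EXPTIME-hard. In particular, it cannot be done in time polynomial in $\log T$ and the length of $\pi(0)$.

(d) The set of sustainable distributions is not semialgebraic.

**Proof.** Apply Theorem 1 to the following machine. On a word beginning with $1$, it runs a universal machine with polynomial slowdown on the rest of the word, read in a self-delimiting code. On the word $0^j1$, $j\ge1$, it halts exactly when $j$ is even. For the standard facts on machines used here, see (Arora and Barak [2009]).

By Theorem 1, $\pi^{s(\mathsf x)}$ is sustainable if and only if $H(\mathsf x)=\infty$. Otherwise its first infeasible horizon exceeds $H(\mathsf x)$. The undecidability of the halting problem gives (a) and (b).

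For (c), take a language in EXPTIME. From a word we can compute in polynomial time an input $\mathsf x$ and a binary integer $H_0$ such that $H(\mathsf x)=\infty$ if the word is in the language, and $H(\mathsf x)\le H_0$ otherwise. The distribution $\pi^{s(\mathsf x)}$ is also computable in polynomial time. Membership is then equivalent to feasibility at $T=3H_0\Lambda$. The last assertion follows from P $\ne$ EXPTIME.

If (d) failed, the set of $s\in[0,1]$ with $\pi^s$ sustainable would be a finite union of points and intervals. But for $j\ge1$ it contains $2\cdot3^{-j-1}$ exactly when $j$ is odd. ■

*Remark 1.* Projections of semialgebraic sets are semialgebraic (Basu et al. [2006]). By (d), sustainability is therefore not equivalent to the solvability of any finite system of polynomial equations and inequalities in $\pi(0)$ and auxiliary unknowns. This excludes criteria made of finitely many coupled algebraic Riccati equations, rank conditions and linear matrix inequalities.

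### 4.2 Approximate feasibility

We return to a general time-homogeneous market with any number of assets. For a given $\pi(0)$, let $\varrho^*\in[0,\infty]$ be the infimum of the tolerances for which the problem is feasible for every $T$.

*Theorem 3.* Suppose that $P$, $\pi(0)$ and the first two moments of the returns are rational, that $P$ is irreducible, and that some $\beta_i$ is positive. Given rational $0<\varrho<\tilde\varrho$, one can compute $T_0$ with the following property. If $PBC_{T_0}(\varrho)$ is feasible, then a single affine strategy is feasible for $PBC_T(\tilde\varrho)$ for all $T$. The same holds for $PBC^+$.

**Proof.** For a solution of (3), put $x_t=e'q(t)$ and $y_t=e'g(t)>0$. Let $h=(1+\varrho)^{-1/2}$ and $\tilde h=(1+\tilde\varrho)^{-1/2}$. Constraint (1) becomes $|x_t|\ge h\sqrt{y_t}$. Fix a rational $\vartheta>0$ with $2\vartheta<h-\tilde h$.

*The mean has short memory.* For $t\ge L$, (3) gives

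$$x_t=e'(P'R)^Lq(t-L)+\hat x_t,\qquad\hat x_t=\sum_{l=1}^Le'(P'R)^{l-1}P'\big(\chi(t-l)\circ z(t-l)\big).$$

Let $E_i$ denote expectation for the chain started at $i$, and take products over $0\le j<L$. Then

$$x_t-\hat x_t=\sum_iq_i(t-L)E_i\prod R_{\theta(j)},\qquad y_t\ge\sum_ig_i(t-L)E_i\prod Q_{\theta(j)}.$$

Proposition 1(c), the bound $q_i^2\le\pi_ig_i$ and Cauchy–Schwarz give

$$|x_t-\hat x_t|^2\le y_t\max_iE_i\prod(1-\beta_{\theta(j)}).$$

The maximum tends to zero as $L$ grows, since the chain visits a regime with $\beta_i>0$ infinitely often. So we can compute $L\ge1$ such that, for every $z$ and $t\ge L$,

$$|x_t-\hat x_t|\le\vartheta\sqrt{y_t}. \tag{14}$$

Below, $C$ denotes constants computable from the market and $L$ alone. Since $y_{t+1}\ge y_t\min_iQ_i+\|z(t)\|^2$, we have $\|z(t-l)\|\le C\sqrt{y_t}$ for $1\le l\le L$.

*A near repetition.* Let $v>0$ be the Perron vector of $QP$, with $QPv=\Gamma v$ and $e'v=1$. Put $\bar y_t=v'g(t)$. Then $C^{-1}y_t\le\bar y_t\le y_t$ and $\bar y_{t+1}\ge\Gamma\bar y_t$.

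Let $\bar p$ be the period of $P$, and let $\delta\in(0,1)$ be rational. The matrix $P^{\bar p}$ is block diagonal with primitive blocks, so its powers converge at a computable geometric rate. We can thus compute $t_0\ge L$ such that $\|\chi(t+j\bar p)-\chi(t)\|\le\delta$ for all $t\ge t_0-L$ and $j\ge0$.

The vectors

$$\big(g(t)/\bar y_t,\ z(t-1)/\sqrt{\bar y_t},\ \dots,\ z(t-L)/\sqrt{\bar y_t}\big)$$

lie in a ball of radius $C$. By the pigeonhole principle we can compute $T_0$ such that, for every $z$, two of them are within $\delta^2$ of each other, at dates $t_1<t_2\le T_0$ of the form $t_0+jL\bar p$.

Suppose that $z$ is feasible up to $T_0$. Put

$$\tau=t_2-t_1,\qquad G=\sqrt{(1+\delta)\bar y_{t_2}/\bar y_{t_1}},$$

so that $G^2\ge(1+\delta)\Gamma^\tau$. Define $\tilde z(t)=z(t)$ for $t<t_2$, and $\tilde z(t+\tau)=G\tilde z(t)$ for $t\ge t_1$. A tilde will mark the moments generated by $\tilde z$.

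*Second moments.* Let $\mathcal E_j=G^{-2j}\tilde g(t_1+j\tau)-g(t_1)$, so that $\mathcal E_0=0$. By (3),

$$G^{-2j}\tilde g(t+j\tau)=g(t)+(P'Q)^{t-t_1}\mathcal E_j,\qquad t_1\le t\le t_2. \tag{15}$$

Taking $t=t_2$ gives $\mathcal E_{j+1}=G^{-2}(P'Q)^\tau\mathcal E_j+G^{-2}g(t_2)-g(t_1)$. The sum of the last two terms is entrywise at most $\bar y_{t_1}\big(g(t_2)/\bar y_{t_2}-g(t_1)/\bar y_{t_1}\big)$. Hence

$$v'\mathcal E_{j+1}^+\le\frac{v'\mathcal E_j^+}{1+\delta}+C\delta^2\bar y_{t_1},$$

and so $v'\mathcal E_j^+\le C\delta\bar y_{t_1}$ for all $j$. Returning to (15),

$$G^{-2j}\tilde y_{t+j\tau}\le y_t+C\delta\,\Gamma^{t-t_1}\bar y_{t_1}\le(1+C\delta)y_t. \tag{16}$$

*Means.* Let $j\ge1$, $t_1\le t<t_2$ and $1\le l\le L$. If $t-l\ge t_1$, the vector $G^{-j}\tilde z(t+j\tau-l)$ equals $z(t-l)$. Otherwise it equals $G^{-1}z(t+\tau-l)$. In that case it differs from $z(t-l)$ by at most $C\delta\sqrt{\bar y_{t_1}}$, which is at most $C\delta\sqrt{y_t}$ because $t-t_1<L$. Together with the choice of $t_0$, this gives

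$$\big|G^{-j}\hat{\tilde x}_{t+j\tau}-\hat x_t\big|\le C\delta\sqrt{y_t}.$$

Apply (14) to both sequences and use (16). If $\delta$ was chosen small enough in terms of $C,h,\tilde h,\vartheta$, then

$$\frac{|\tilde x_{t+j\tau}|}{\sqrt{\tilde y_{t+j\tau}}}\ge\frac{h-\vartheta-C\delta}{\sqrt{1+C\delta}}-\vartheta\ge\tilde h.$$

Dates before $t_2$ are unchanged, so $\tilde z$ gives the required strategy. For $PBC^+$, use $x_t$ and $\tilde x_t$ in place of their absolute values. ■

Theorem 3 leads to the following algorithm. Step i): Compute $T_0$. Step ii): By Proposition 1, write feasibility at horizon $T_0$ as a system of rational polynomial inequalities in the targets, and decide it by quantifier elimination (Basu et al. [2006]). Step iii): Report $\varrho^*\le\tilde\varrho$ if the system is feasible, and $\varrho^*\ge\varrho$ otherwise.

Running this along a grid of tolerances computes $\varrho^*$ to any accuracy whenever it is finite. The market of Theorem 2 satisfies the hypotheses of Theorem 3, so the margin $\tilde\varrho>\varrho$ cannot be removed. The joint spectral radius shows a similar contrast between approximation and exact comparison (Blondel and Tsitsiklis [2000]).

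*Remark 2.* Let $m=1$, $\beta_1>0$ and $R_1\ne0$. By Cauchy–Schwarz, the maximum of $x_{t+1}^2/y_{t+1}$ over $z(t)$ is $\beta_1+(R_1^2/Q_1)\,x_t^2/y_t$. Choosing the maximizer at each step optimizes all dates at once, and the ratios are nonincreasing with limit $\beta_1Q_1/(Q_1-R_1^2)$. Hence $PBC_T(\varrho)$ is feasible for all $T$ exactly when $(1+\varrho)\beta_1Q_1\ge Q_1-R_1^2$.

## 5. CONCLUSION

The recursions of (Costa and Araujo [2008]) treat the generalized MV problem for given weights and a given horizon. We have shown that they cannot be supplemented by an exact test, algebraic or algorithmic, of whether the bankruptcy constraints can be met for all horizons. In irreducible markets with a risk premium, the approximate question is decidable.

Our example has many regimes, a periodic chain, and regimes with no premium. We do not know whether undecidability persists for aperiodic chains or when every regime has a premium. The EXPTIME bound concerns horizons written in binary, and it does not exclude numerical methods whose cost is polynomial in $T$.
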